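\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathbf{A}}
\newcommand{\Pj}{\mathbf{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Deriving the Weighted $\ell_1$ Recovery Threshold for Nonuniform
Sparse Models by Soft Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
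\maketitle

\begin{abstract}
In this paper we give a short and elementary proof of the theorem of
Khajehnejad, Xu, Avestimehr and Hassibi on the number of Gaussian
measurements with which weighted $\ell_1$ minimization recovers a
nonuniformly sparse signal. We eliminate the measurement matrix by
conditioning on a Lagrange multiplier. What remains is to count the entries
of one Gaussian vector that survive soft thresholding, which is done by the
Chernoff bound. The proof estimates no angles, and it calls on no Gaussian
comparison inequality, concentration of measure theorem or result of integral
geometry. It applies to any number of classes, and also shows that the
threshold is sharp.
\end{abstract}

\section{Introduction}

Compressed sensing reconstructs a sparse vector from an underdetermined set
of linear measurements, most often by $\ell_1$ minimization. For Gaussian
measurements, the number of equations required was determined by Donoho and
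Tanner \cite{D,DT} through the geometry of randomly projected polytopes. When
some groups of entries are known to be sparser than others, it is natural to
penalize those groups more heavily. Khajehnejad, Xu, Avestimehr and Hassibi
\cite{KXAH} analyzed this weighted scheme. Their main result
\cite[Theorem 4.3]{KXAH} gives a critical measurement ratio $\delta_c$ above
which the failure probability is exponentially small. Its proof quotes the
expansion of a Grassmann angle into internal and external angles, derives an
integral formula for each angle, and estimates the integrals uniformly by
large deviations and Laplace's method.

Two shorter routes to thresholds of this kind have since become standard. The
first is due to Stojnic \cite{S09}, and was carried over to the nonuniform
model in \cite{KOH,OKH}. It bounds a Gaussian width and applies Gordon's
escape theorem \cite{Gordon}, which in turn rests on a min-max comparison
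inequality and on concentration of measure. The second is due to Amelunxen,
Lotz, McCoy and Tropp \cite{ALMT}, and was applied to weighted norms by
D\'iaz, Junca, Rinc\'on and Velasco \cite{DJRV}. It combines the conic
kinematic formula, a concentration theorem for intrinsic volumes and an
estimate of the statistical dimension. Each route is short once its general
theorems are granted, and each ends with a formula that must still be
compared with $\delta_c$. Iterative constructions, such as the recent one in
\cite{Chen} for the unweighted problem, reach many non-Gaussian matrices but
are considerably longer.

The contribution of this paper is a proof that needs none of these general
theorems. Beyond the rotation invariance of the Gaussian law, it uses only
the Karush--Kuhn--Tucker (KKT) conditions and the Chernoff bound. There are
three steps. First, up to a factor of two, the failure probability equals the
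probability that a Gaussian vector projects onto a face of the descent cone
whose dimension exceeds the number of measurements. Second, this dimension is
controlled by two sums of independent scalar variables. Third, one
substitution compares the resulting threshold with $\delta_c$.

Several ingredients have a history. The identity behind the first step is
known: Amelunxen and B\"urgisser \cite[Theorem 1.2]{AB} deduce it from the
kinematic formula. Working face by face, and rotating within the span of a
face, is the method by which Amelunxen and Lotz \cite{AL} and Schneider
\cite{Sch} prove that formula for polyhedral cones. Our shortcut is that, for
a Gaussian matrix, the Lagrange multiplier only rescales the component normal
to the face, and a cone is insensitive to scale. Similar conditioning appears
in Wainwright's analysis of the Lasso \cite{W}. The projection formula in the
second step is in \cite[Lemma 3.2]{DJRV}, where it is used for Monte Carlo
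simulation. We observe that its monotonicity replaces both the concentration
of intrinsic volumes and the estimate of the statistical dimension. The third
step is a weighted version of a substitution made by Stojnic \cite{S13} for a
single class.

Sections \ref{sec:not} and \ref{sec:model} fix the notation and the model,
and Section \ref{sec:main} states the results. The whole proof of the main
theorem is in Section \ref{sec:der}, and Section \ref{sec:conc} concludes.
The appendices prove two supplements on which the main theorem does not
depend.

\section{Basic Definitions and Notations}
\label{sec:not}

We write $\|\cdot\|$ for the Euclidean norm and $\Pi_{\cC}(\h)$ for the point
of a closed convex set $\cC$ nearest to $\h$. The scalar $\xi$ is standard
normal, with density $\varphi$ and distribution function $\Phi$, and
$G(x)=\frac{2}{\sqrt\pi}\int_0^xe^{-y^2}dy$. The vector $\g\in\mathbb{R}^n$
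is standard normal and independent of everything else. Logarithms are
natural, except in the binary entropy $H$, which is measured in bits.

\begin{definition}
Let $\cC=\{\z\mid\bv^T\z\le0\ \forall\,\bv\in B\}$, where
$B\subset\mathbb{R}^n$ is finite. For $I\subseteq B$, let $\cF_I$ be the set
of points of $\cC$ at which the constraints in $I$, and no others, hold with
equality. The nonempty sets $\cF_I$ partition $\cC$, and we call them its
\textbf{faces}. Let $\cL_I=I^\perp$, and let $\cN_I$ be the set of
nonnegative combinations of $I$. The \textbf{face dimension} of a vector $\h$
is $d(\h)=\dim\cL_I$, where $\cF_I$ is the face containing $\Pi_{\cC}(\h)$.
\end{definition}

Note that $\cF_I\subseteq\cL_I$ and $\cN_I\subseteq\cL_I^\perp$, and that
both sets are invariant under positive scaling. The KKT conditions for linear
constraints say that, for any matrix $\A$ and any $\z\in\cF_I\cap\ker\A$,
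\begin{equation}\label{eq:kkt}
\z=\Pi_{\cC\cap\ker\A}(\h)\quad\Longleftrightarrow\quad
\h-\A^T\bl-\z\in\cN_I\ \text{ for some }\bl .
\end{equation}
We use the Chernoff bound in the following form. If $S_n$ is a sum of $n$
independent variables whose laws come from a fixed finite list and have
finite moment generating functions, then
$\Prob\{|S_n-\Ex S_n|\ge\epsilon n\}$ decays exponentially in $n$ for every
$\epsilon>0$.

\section{Problem Description}
\label{sec:model}

The indices $1,\dots,n$ are partitioned into classes $K_1,\dots,K_u$ with
$|K_j|=\gamma_jn$. The signal $\x_0$ has $\gamma_jp_jn$ nonzero entries in
$K_j$, where $p_j\in[0,1]$.\footnote{As in \cite{KXAH}, these numbers are
taken to be integers. Rounding them changes the expectations in
\eqref{eq:means} by $O(1)$, which does not affect the proofs of Theorems
\ref{thm:main} and \ref{thm:sharp}.} In \cite{KXAH} the positions and values
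of these entries are random, and here they may have any distribution. The
matrix $\A$ is $m\times n$ with $m=\lceil\delta n\rceil$ and $0<\delta<1$.
Its entries are i.i.d.\ standard normal and independent of $\x_0$. Given
weights $w_i=\omega_j>0$ for $i\in K_j$, let $E$ be the event that $\x_0$ is
the unique solution of
\[
\min_{\A\x=\A\x_0}\ \sum_{i=1}^nw_i|x_i| .
\]
The parameters $u,\gamma_j,p_j,\omega_j,\delta$ stay fixed as $n\to\infty$,
and we ask for which $\delta$ the probability $\Prob\{E^c\}$ tends to zero.
We abbreviate
\[
\rho=\sum_j\gamma_jp_j,\qquad \Omega=\sum_j\gamma_jp_j\omega_j^2,\qquad
a_j=\gamma_j(1-p_j).
\]
We assume $0<\rho<1$, which excludes only the trivial cases of a zero signal
and of a signal with no zero entry.

\section{Summary of Main Results}
\label{sec:main}

We first recall the exponents of \cite{KXAH}. For $\bt$ in the box
$\cT=\prod_j[0,a_j]$, put $|\bt|=\sum_j\tau_j$, $\alpha_j=a_j-\tau_j$ and
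$c=\Omega+\sum_j\tau_j\omega_j^2$.
\begin{enumerate}
\item (Combinatorial exponent)
$\psi_{com}=\big(\sum_ja_jH(\tau_j/a_j)+|\bt|\big)\log2$, where classes with
$a_j=0$ are omitted.
\item (External angle exponent) Let $x>0$ solve
$2cx=\sum_j\alpha_j\omega_jG'(\omega_jx)/G(\omega_jx)$. Then
$\psi_{ext}=cx^2-\sum_j\alpha_j\log G(\omega_jx)$.
\item (Internal angle exponent) Let $b=\sum_j\tau_j\omega_j^2/|\bt|$ and
$Q(s)=\sum_j\frac{\tau_j\omega_j\varphi(\omega_js)}{|\bt|\Phi(\omega_js)}$.
Let $s$ solve $-s/Q(s)=|\bt|/c$, and put $y=bs+Q(s)$. Then
\[
\psi_{int}=|\bt|\Big(\Lambda^*+\frac{|\bt|y^2}{2\Omega}+\log2\Big),\qquad
\Lambda^*=sy-\sum_j\frac{\tau_j}{|\bt|}
\Big(\frac{\omega_j^2s^2}{2}+\log\big(2\Phi(\omega_js)\big)\Big).
\]
\end{enumerate}
At the two corners where these recipes degenerate, the exponents take their
limiting values: $\psi_{int}=0$ at $\bt=\mathbf{0}$, and $\psi_{ext}=0$ at
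$\bt=\ba=(a_1,\dots,a_u)$. Write $\psi=\psi_{com}-\psi_{int}-\psi_{ext}$.

\begin{thm}[Khajehnejad, Xu, Avestimehr and Hassibi]\label{thm:main}
Let
\begin{equation}\label{eq:dc}
\boxed{\ \delta_c=\min\{\delta\mid\psi(\bt)<0\ \text{ for all }\bt\in\cT
\text{ with }|\bt|>\delta-\rho\}.\ }
\end{equation}
If $\delta>\delta_c$, then $\Prob\{E^c\}$ decays exponentially as
$n\to\infty$.
\end{thm}

Theorem 4.3 of \cite{KXAH} is the case $u=2$,
$(\omega_1,\omega_2)=(1,\omega)$. It is printed with $\delta\ge\delta_c$,
but it is derived there for $\delta>\delta_c$, and Theorem \ref{thm:sharp}
below shows that the conclusion is false at equality.

Our proof works with a more convenient quantity. Let
$q_j(t)=2\Phi(-\omega_jt)$, and for $t\ge0$ define
\[
\mu(t)=\sum_ja_j\omega_j\,\Ex(|\xi|-\omega_jt)_+-\Omega t,\qquad
\nu(t)=\rho+\sum_ja_jq_j(t).
\]
Both functions are continuous and strictly decreasing. Since $\mu(0)>0$ and
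$\mu(t)\to-\infty$, the function $\mu$ has a unique zero $t_*>0$. We prove
Theorem \ref{thm:main} by showing that recovery succeeds for
$\delta>\nu(t_*)$ and that $\nu(t_*)\le\delta_c$. The same lemmas give the
converse, which is proved in Appendix \ref{app:sharp}.

\begin{thm}\label{thm:sharp}
We have $\delta_c=\nu(t_*)$. If $\delta<\delta_c$, then $\Prob\{E\}$ decays
exponentially. If $\delta=\delta_c$, then
$\liminf_{n\to\infty}\Prob\{E^c\}>0$.
\end{thm}

The number $\nu(t_*)$ is not new. It is the minimum of the familiar upper
bound on the normalized statistical dimension \cite{ALMT},
\cite[Lemma 2.6]{DJRV}, because that bound equals $\nu(t)-t\mu(t)$ and has
derivative $-2\mu(t)$. Threshold equations for weighted $\ell_1$ minimization
were also obtained by the replica method in \cite{TR}.

\section{Derivation of the Main Results}
\label{sec:der}

We condition on $\x_0$, and let $K$ be its support, of size $k=\rho n\ge1$.
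Changing the signs of columns of $\A$ preserves its law, so we may assume
that $\x_0$ is positive on $K$. Put
\[
f(\z)=\sum_{i\in K}w_iz_i+\sum_{i\notin K}w_i|z_i|,\qquad
\cC=\{\z\mid f(\z)\le0\}.
\]
The weighted norm of $\x_0+\z$ minus that of $\x_0$ is at least $f(\z)$, with
equality for small $\z$. This gives the usual null space condition
\[
E^c=\big\{\cC\cap\ker\A\ne\{\mathbf{0}\}\big\}.
\]
The descent cone $\cC$ has the form in Definition 1, where $B$ consists of
the vectors $\bv$ with $v_i=w_i$ on $K$ and $v_i=\pm w_i$ off $K$.

\subsection{Bounds on the Failure Probability}

The first lemma removes $\A$ from the problem.

\begin{lem}\label{lem:remove}
$\Prob\{d(\g)>m\}\le\Prob\{E^c\}\le2\,\Prob\{d(\g)>m\}$.
\end{lem}

\begin{proof}
Let $\hat\z=\Pi_{\cC\cap\ker\A}(\g)$. On $E$ we have $\hat\z=\mathbf{0}$. If
instead $\cC\cap\ker\A$ contains some $\z\ne\mathbf{0}$, then
$\hat\z\ne\mathbf{0}$ whenever $\g^T\z>0$, which has probability $1/2$ given
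$\A$. It therefore suffices to show that
\begin{equation}\label{eq:id}
\Prob\{\hat\z\ne\mathbf{0}\}=\Prob\{d(\g)>m\}.
\end{equation}

Fix a face $\cF$, with its subspace $\cL$ and cone $\cN$. If $\dim\cL\le m$,
then $\A$ is almost surely injective on $\cL$, so a nonzero $\hat\z$ does not
lie in $\cF$. Suppose that $\dim\cL>m$, and let $\Pj$ and $\Pj^\perp$ be the
orthogonal projections onto $\cL$ and $\cL^\perp$. By \eqref{eq:kkt},
$\hat\z\in\cF$ if and only if, for some $\bl$, the vector $\h=\g-\A^T\bl$
satisfies
\[
\A\Pj\h=\mathbf{0},\qquad \Pj\h\in\cF,\qquad \Pj^\perp\h\in\cN,
\]
and in that case $\hat\z=\Pj\h$. Almost surely the first condition has the
unique solution $\bl=(\A\Pj\A^T)^{-1}\A\Pj\g$. We fix this $\bl$ and examine
the other two conditions.

The vector $\Pj\h$ is the orthogonal projection of $\g$ onto $\cL\cap\ker\A$.
It is almost surely nonzero, and its law is invariant under the orthogonal
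maps of $\cL$, because the joint law of $\g$ and the rows of $\A$ is. Its
direction is thus uniform in $\cL$, and
$\Prob\{\Pj\h\in\cF\}=\Prob\{\Pj\g\in\cF\}$.

Both $\bl$ and $\Pj\h$ are functions of the pair $(\A\Pj,\Pj\g)$, which is
independent of $(\A\Pj^\perp,\Pj^\perp\g)$. Given the first pair,
\[
\Pj^\perp\h=\Pj^\perp\g-(\A\Pj^\perp)^T\bl
\]
is therefore a standard normal vector of $\cL^\perp$ multiplied by
$\sqrt{1+\|\bl\|^2}$. Since $\cN$ is a cone, the conditional probability that
$\Pj^\perp\h\in\cN$ is $\Prob\{\Pj^\perp\g\in\cN\}$, whatever $\bl$ is. Hence
\begin{equation}\label{eq:face}
\Prob\{\hat\z\in\cF,\ \hat\z\ne\mathbf{0}\}
=\Prob\{\Pj\g\in\cF\}\,\Prob\{\Pj^\perp\g\in\cN\}
=\Prob\{\Pi_{\cC}(\g)\in\cF\}.
\end{equation}
The last equality uses the independence of $\Pj\g$ and $\Pj^\perp\g$, and
\eqref{eq:kkt} for the zero matrix. Summing over the faces with $\dim\cL>m$
gives \eqref{eq:id}.
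\end{proof}

\subsection{Computation of the Face Dimension}

For $t\ge0$, define
\[
X_t=\sum_{i\in K}w_i(g_i-tw_i)+\sum_{i\notin K}w_i(|g_i|-tw_i)_+,\qquad
Y_t=k-1+\#\{i\notin K\mid |g_i|>tw_i\}.
\]
For fixed $t$ these are sums of independent variables, with
\begin{equation}\label{eq:means}
\Ex X_t=n\mu(t),\qquad \Ex Y_t=n\nu(t)-1 .
\end{equation}

\begin{lem}\label{lem:count}
Let $t\ge0$. If $X_t>0$ then $d(\g)\le Y_t$, and if $X_t\le0$ then
$d(\g)\ge Y_t$.
\end{lem}

\begin{proof}
The function $\frac12\|\z-\g\|^2+tf(\z)$ is minimized, one coordinate at a
time, by soft thresholding:
\[
z_i(t)=g_i-tw_i\quad(i\in K),\qquad
z_i(t)=\operatorname{sign}(g_i)(|g_i|-tw_i)_+\quad(i\notin K).
\]
Here $f(\z(t))=X_t$, which is continuous in $t$ and decreases to $-\infty$.
Let $\theta\ge0$ be the smallest number with $X_\theta\le0$. Then
$\z(\theta)\in\cC$ and $\theta X_\theta=0$, so every $\z\in\cC$ satisfies
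\[
\tfrac12\|\z-\g\|^2\ge\tfrac12\|\z-\g\|^2+\theta f(\z)
\ge\tfrac12\|\z(\theta)-\g\|^2 .
\]
Thus $\Pi_{\cC}(\g)=\z(\theta)$.

If $X_\theta<0$, no constraint is active at $\z(\theta)$, and
$d(\g)=n>Y_\theta$. If $X_\theta=0$, the active vectors $\bv\in B$ have
arbitrary signs on $Z=\{i\notin K\mid z_i(\theta)=0\}$ and prescribed signs
elsewhere. They span a space of dimension $|Z|+1$, so
$d(\g)=n-|Z|-1=Y_\theta$.

Finally, $Y_t$ is nonincreasing in $t$. If $X_t>0$, then $\theta>t$, so
$X_\theta=0$ and $d(\g)=Y_\theta\le Y_t$. If $X_t\le0$, then $\theta\le t$
and $d(\g)\ge Y_\theta\ge Y_t$.
\end{proof}

\subsection{Derivation of the Critical Threshold $\delta_c$}

To bound $\delta_c$ from below, it is enough to exhibit one zero of $\psi$.

\begin{lem}\label{lem:zero}
Let $\tau_j^*=a_jq_j(t_*)$. Then $\psi(\bt^*)=0$, and consequently
$\delta_c\ge\nu(t_*)$.
\end{lem}

\begin{proof}
We first simplify the exponents at a general $\bt$. The equation for $s$
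gives $y=-s\Omega/|\bt|$, and substituting this yields
$\psi_{int}=-cs^2/2-\sum_j\tau_j\log\Phi(\omega_js)$. Define
\[
U(t)=\frac{ct^2}2+\sum_j\tau_j\log q_j(t)\quad(t\in\mathbb{R}),\qquad
V(t)=\frac{ct^2}2-\sum_j\alpha_j\log(1-q_j(t))\quad(t>0).
\]
The function $U$ is strictly convex because
$U(t)=\Omega t^2/2+\sum_j\tau_j\log\Ex e^{-\omega_jt|\xi|}$. So is $V$,
because $1-q_j(t)=G(\omega_jt/\sqrt2)$ is concave. The equations defining $s$
and $x$ read $U'(-s)=0$ and $V'(\sqrt2x)=0$. Therefore
\begin{equation}\label{eq:var}
\psi_{int}=|\bt|\log2-\min U,\qquad \psi_{ext}=\inf V,
\end{equation}
and these formulas also hold at the two corners. Writing out the entropy, we
obtain for every $t>0$
\begin{equation}\label{eq:psi}
\psi(\bt)=-\sum_j\Big(\tau_j\log\frac{\tau_j}{a_jq_j(t)}
+\alpha_j\log\frac{\alpha_j}{a_j(1-q_j(t))}\Big)
-\big(U(t)-\min U\big)+\big(V(t)-\inf V\big).
\end{equation}

Now suppose that $\tau_j=a_jq_j(t)$ for all $j$. Then the sum in
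\eqref{eq:psi} vanishes. Moreover, since $q_j'(t)=-2\omega_j\varphi(\omega_jt)$
and $\Ex(|\xi|-r)_+=2\varphi(r)-2r\Phi(-r)$ for $r\ge0$,
\begin{equation}\label{eq:der}
U'(t)=V'(t)=ct+\sum_ja_jq_j'(t)=-\mu(t).
\end{equation}
So for $\bt=\bt^*$ both $U$ and $V$ are minimized at $t_*$, and
$\psi(\bt^*)=0$. By \eqref{eq:dc}, $\delta_c\ge\rho+|\bt^*|=\nu(t_*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:zero}, $\delta>\nu(t_*)$. Choose $t\in(0,t_*)$ so close to
$t_*$ that $\nu(t)<\delta$, and note that $\mu(t)>0$. Lemmas \ref{lem:remove}
and \ref{lem:count} give
\[
\Prob\{E^c\}\le2\,\Prob\{X_t\le0\}+2\,\Prob\{Y_t>m\}.
\]
By \eqref{eq:means}, each event on the right is a deviation of order $n$ from
the mean. By the Chernoff bound both probabilities decay exponentially, and
neither depends on $\x_0$.
\end{proof}

\subsection{Generalizations}

The sectional and strong thresholds of \cite{KXAH} come from a union bound,
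and so they require a specific rate of decay. That rate also follows from
Lemma \ref{lem:remove}, as we show in Appendix \ref{app:rate}.

\begin{thm}\label{thm:rate}
The maximum $\Psi=\max\{\psi(\bt)\mid\bt\in\cT,\ |\bt|\ge\delta-\rho\}$ is
attained, and $\Prob\{E^c\}\le O(n^{u+1})\,e^{n\Psi}$.
\end{thm}

Suppose that $\delta$ exceeds the threshold \eqref{eq:dc} computed with
$\psi+\kappa$ in place of $\psi$. Then $\Psi+\kappa<0$, so any $e^{\kappa n}$
prescribed signed supports from the model are recovered simultaneously,
except with exponentially small probability. The choice
$\kappa=\sum_j\gamma_jH(p_j)\log2$ gives the sectional threshold of
\cite{KXAH}, and adding $\rho\log2$ to it gives the strong threshold.

\section{Conclusion and Future Work}
\label{sec:conc}

We derived the recovery threshold of weighted $\ell_1$ minimization from one
conditioning argument and two Chernoff bounds. The derivation also explains
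the threshold: $\delta_c$ is the fraction of entries of a Gaussian vector
that remain nonzero when it is thresholded just enough to enter the descent
cone. The proof of Lemma \ref{lem:remove} applies to every polyhedral cone.
It would be interesting to know which other polyhedral penalties admit a
count as simple as that of Lemma \ref{lem:count}.

\appendix
\bigskip
\noindent{\Large\textbf{Appendix. Proofs of the Supplementary Theorems}}

\section{Proof of Theorem \ref{thm:sharp}}
\label{app:sharp}

If $\bt\ne\ba$, then $V$ tends to infinity at both $0$ and $\infty$, so it
has a minimizer $t>0$. Use this $t$ in \eqref{eq:psi}. The last term
vanishes, and the $j$th summand is $a_j$ times a relative entropy. Hence
$\psi(\bt)\le0$, and equality forces $\tau_j=a_jq_j(t)$ for all $j$. In that
case \eqref{eq:der} gives $\mu(t)=-V'(t)=0$, so $\bt=\bt^*$. At $\bt=\ba$ we
have $\psi=\min U<U(0)=0$, because $U'(0)<0$. Thus $\psi<0$ everywhere except
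at $\bt^*$, and $\delta_c=\rho+|\bt^*|=\nu(t_*)$.

Next, Lemmas \ref{lem:remove} and \ref{lem:count} give, for every $t\ge0$,
\begin{equation}\label{eq:lower}
\Prob\{E^c\}\ge\Prob\{X_t\le0,\ Y_t>m\}.
\end{equation}
If $\delta<\nu(t_*)$, choose $t>t_*$ with $\nu(t)>\delta$. Then $\mu(t)<0$,
and by the Chernoff bound the right side is exponentially close to one.

If $\delta=\nu(t_*)$, take $t=t_*$. By \eqref{eq:means} and the central limit
theorem, $(X_t,Y_t-m)/\sqrt n$ converges in law to a centered Gaussian pair.
This pair is nondegenerate: its second coordinate has positive variance, and
its first contains an independent component of variance $\Omega$, contributed
by the indices in $K$. So the right side of \eqref{eq:lower} has a positive
limit. \qed

\section{Proof of Theorem \ref{thm:rate}}
\label{app:rate}

The minimizer of $U$ is nonnegative, since $U'(0)\le0$. For $t>0$ we have
$U(t)\ge\Omega t^2/2-t\sum_j\omega_j$ by Jensen's inequality, and
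$V(t)\ge ct^2/2\ge\Omega t^2/2$. Also $U(0)=0$, and $V(1)$ is bounded on
$\cT$. Both infima in \eqref{eq:var} can therefore be taken over a fixed
interval $[0,R]$. On $\cT\times[0,R]$ the function $U$ is continuous, and $V$
is lower semicontinuous with the convention $0\cdot\infty=0$. Hence $\psi$ is
upper semicontinuous, and $\Psi$ is attained.

By Lemma \ref{lem:remove}, it remains to sum \eqref{eq:face} over the faces
with $\dim\cL>m$. A boundary face $\cF$ is specified by a set $T\supseteq K$
and signs $\sigma_i$ on $T\setminus K$, which are the positions and signs of
the nonzero entries outside $K$. Put $\sigma_i=1$ on $K$, and let
$v_i=\sigma_iw_i$ on $T$ and $v_i=0$ elsewhere. Let
$n\tau_j=|(T\setminus K)\cap K_j|$. Then $\|\bv\|^2=cn$, and
$\dim\cL=|T|-1>m$ implies $|\bt|>\delta-\rho$. The variable
$\eta=\bv^T\g/(cn)$ is centered normal with variance $1/(cn)$. Writing $\g_T$
for $\g$ with its entries outside $T$ set to zero, we have
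\[
\Pj\g=\g_T-\eta\bv,\qquad \Pj^\perp\g=\eta\bv+\g_{T^c},
\]
and $\eta$, $\Pj\g$ and $\g_{T^c}$ are independent.

If $\Pj\g\in\cF$ and $\eta\ge t$, then $\sigma_ig_i>tw_i$ for all
$i\in T\setminus K$. Take $t$ to be the minimizer of $U$. The standard bound
$\Phi(-r)\ge\varphi(r)/(1+r)$ for $r\ge0$ gives
\[
\Prob\{\Pj\g\in\cF\}\le
\frac{\prod_j(q_j(t)/2)^{n\tau_j}}{\Phi(-t\sqrt{cn})}
\le O(\sqrt n)\,e^{-n\psi_{int}} .
\]
Next, $\Pj^\perp\g\in\cN$ means that $\eta\ge0$ and $|g_i|\le\eta w_i$ for
all $i\notin T$. Since $nV(t)\ge(n-1)\psi_{ext}+ct^2/2$ and $\psi_{ext}$ is
bounded,
\[
\Prob\{\Pj^\perp\g\in\cN\}=\sqrt{\frac{cn}{2\pi}}\int_0^\infty e^{-nV(t)}dt
\le O(\sqrt n)\,e^{-n\psi_{ext}} .
\]
Both bounds are uniform in $\bt$. There are at most $(n+1)^u$ values of
$\bt$, and each is shared by
$\prod_j\binom{na_j}{n\tau_j}2^{n\tau_j}\le e^{n\psi_{com}}$ faces. The
boundary faces thus contribute $O(n^{u+1})e^{n\Psi}$.

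The interior of $\cC$ contributes $\Prob\{f(\g)<0\}$. On this event, consider
the boundary face with $T=\{1,\dots,n\}$ and
$\sigma_i=\operatorname{sign}(g_i)$ off $K$. For this face $\eta<0$, and
hence $\Pj\g\in\cF$. Summing the first bound over the $2^{n-k}$ choices of
signs gives
$\Prob\{f(\g)<0\}\le O(\sqrt n)e^{n\psi(\ba)}\le O(\sqrt n)e^{n\Psi}$. \qed

\end{document}
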